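# Musielak–Orlicz Spaces and the Domains of Quasiconvex Conditional Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a Banach function lattice on a nonatomic probability space. We prove that $L$ is a Musielak–Orlicz space if and only if, for every sub $\sigma$-algebra $\mathcal G$, the product $L^0(\mathcal G)L$ is the natural domain of a monotone, regular, quasiconvex conditional map that is continuous from below. When the order continuous dual of $L$ is norming, we also prove that $L^0(\mathcal G)L$ is, for every $\mathcal G$, a complete $L^0(\mathcal G)$-normed module continuously embedded in $L^0$ if and only if $L$ is a closed ideal of a Musielak–Orlicz space. Among law invariant lattices with a Fatou or an order continuous norm, only the Orlicz spaces and their Morse subspaces remain.

**Keywords:** quasiconvex conditional maps, dynamic risk measures, $L^0$-modules, Musielak–Orlicz spaces, order statistics.

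**MSC (2020):** primary 46E30, 46H25; secondary 46B42, 91G70.

## 1 Introduction

A conditional risk measure evaluates a position in the light of the information in a $\sigma$-algebra $\mathcal G\subseteq\mathcal F$. Two kinds of domain are in use for such maps.

In the vector space approach, one fixes a lattice $L$ of random variables and lets $\mathcal G$ be arbitrary. Frittelli and Maggis [FM10], [FM11b] obtained the dual representation of quasiconvex conditional maps in this way, under mild assumptions on $L$. Their examples are the $L^p$ spaces, the Orlicz spaces and the Morse subspaces.

In the module approach [FKV09], [FKV12], [Gu10], [FM14], the $\mathcal G$-measurable random variables act as scalars, and $L$ is replaced by
$$L[\mathcal G]:=L^0(\mathcal G)L=\{YX\mid Y\in L^0(\mathcal G),\ X\in L\}.$$
The talk [FM10] ends by observing that, for $L=L^p$, this product is an $L^0(\mathcal G)$-normed module, on which the duality is easier to prove. It is also exactly the set on which the quasiconvex conditional map $E[|X|^p|\mathcal G]$ is finite.

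The product makes sense for every lattice, so we ask: *for which $L$ do these two facts remain true, whatever the information $\mathcal G$ is?*

We answer this for Banach function lattices on a nonatomic probability space. Theorem 5 shows that $L[\mathcal G]$ is, for every $\mathcal G$, the finiteness domain of a monotone, regular, quasiconvex conditional map, continuous from below, if and only if
$$L=L^\Phi:=\{X\mid E[\Phi(\cdot,\lambda|X|)]<\infty\text{ for some }\lambda>0\}\tag{1}$$
for a state dependent Young function $\Phi(\omega,x)$. Theorem 6 shows that, among lattices with a norming order continuous dual, those generating complete normed modules for every $\mathcal G$ are the closed ideals of the spaces (1). Allowing countably many $L^0(\mathcal G)$-seminorms in place of one norm adds no further Banach lattice to this class.

No additivity across states is assumed in either theorem, yet the conclusion is that membership in $L$ is governed by an expected state dependent loss. Spaces of this type are generated by the stochastic dynamic utilities underlying the conditional certainty equivalent [FM11a]. In the law invariant case, with a Fatou or an order continuous norm, the examples listed in [FM10] are the only possible ones (Corollary 8). Thus the Lorentz spaces $L^{p,q}$ with $1<p<\infty$ and $q\ne p$ are covered by the vector space duality, but do not in general generate complete normed modules.

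Modules of $L^p$ and Orlicz type are studied in [KV09], [GZZ12] and [OZ16], and random Orlicz functions appear in [ZQL25]. The sufficiency part of our theorems is a routine variation of these constructions. Our contribution is the necessity, for which we know of no earlier result.

The closest work in the converse direction concerns rearrangement invariant spaces. Following Kalton [Ka84], Montgomery-Smith and Semenov [MS98] studied upper and lower norm estimates for mixtures of distributions and used them to recognize Orlicz spaces; see also [ASW13]. The law invariant case of our Proposition 17 should be regarded as a variant of that idea. Without law invariance, mixtures of distributions no longer describe the norm. We use instead an inequality for the pointwise order statistics of finitely many elements of $L$ and of its dual. We derive it by conditioning on two coupled $\sigma$-algebras, and we recover $\Phi$ from it by a minimax argument and one-dimensional Kantorovich duality [Vi03].

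Section 2 contains the definitions and the main results. Section 3 collects the properties of $L[\mathcal G]$ and of the gauges of a quasiconvex conditional map. The theorems are proved in Section 4, and the minimax lemma is proved in the Appendix.

## 2 The characterization

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a **nonatomic** probability space. Relations between random variables or events hold almost surely. We write $L^0=L^0(\mathcal F)$, and $\bar L^0(\mathcal G)$ for the $\mathcal G$-measurable variables with values in $\mathbb R\cup\{\infty\}$. Conditional expectations of nonnegative variables may be infinite, and $0\cdot\infty=0$.

**Definition 1.** We consider the following properties of a map $\pi:L^0_+\to\bar L^0(\mathcal G)$.

- **(MON)** $X_1\le X_2$ implies $\pi(X_1)\le\pi(X_2)$.
- **(QCO)** $\pi(\Lambda X_1+(1-\Lambda)X_2)\le\pi(X_1)\vee\pi(X_2)$ for all $\mathcal G$-measurable $0\le\Lambda\le1$.
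- **(REG)** $\pi(X_1\mathbf 1_A+X_2\mathbf 1_{A^c})=\pi(X_1)\mathbf 1_A+\pi(X_2)\mathbf 1_{A^c}$ for all $A\in\mathcal G$.
- **(CFB)** $X_n\uparrow X\in L^0_+$ implies $\pi(X_n)\uparrow\pi(X)$.

We call $\pi$ *admissible* if it has all four. Its *natural domain* is $\{X\in L^0\mid\pi(|X|)<\infty\text{ a.s.}\}$.

### Standing assumptions

The space $L\subseteq L^0$ is a *Banach function lattice*. This means that $(L,\|\cdot\|)$ is a Banach space containing a strictly positive element $e$, and that $|X_1|\le|X_2|$ with $X_2\in L$ implies $X_1\in L$ and $\|X_1\|\le\|X_2\|$.

Its order continuous dual is
$$L'=\{Z\in L^0\mid E|XZ|<\infty\ \ \forall X\in L\},\qquad\|Z\|'=\sup_{\|X\|\le1}E|XZ|.$$
We denote by $\mathbb B$ and $\mathbb B'$ the sets of nonnegative elements in the closed unit balls of $L$ and $L'$. The next two conditions are assumed only where stated.

- **(SEP)** $L'$ separates the points of $L$; equivalently, $L'$ contains a strictly positive element.
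- **(NOR)** There is $C$ such that $\|X\|\le C\sup_{Z\in\mathbb B'}E|XZ|$ for all $X\in L$.

Clearly (NOR) implies (SEP). We use the following classical facts [Za67, Ch. 15].

- If $\sum\|X_n\|<\infty$, then $\sum|X_n|$ converges a.s. and in norm to an element of $L$. Any two complete lattice norms on $L$ are equivalent.
- An order continuous norm satisfies (NOR).
- A lattice norm is a *Fatou norm* if, whenever $0\le X_n\uparrow X$ and $\sup\|X_n\|<\infty$, one has $X\in L$ and $\|X_n\|\uparrow\|X\|$. Such a norm is complete. By the Lorentz–Luxemburg theorem it satisfies (NOR), and $L''=L$.

An *$L^0(\mathcal G)$-seminorm* is a subadditive map $N:L[\mathcal G]\to L^0_+(\mathcal G)$ with $N(YX)=|Y|N(X)$ for all $Y\in L^0(\mathcal G)$.

**Definition 2.** The module $L[\mathcal G]$ has property **(FM)** (Fréchet module) if there are $L^0(\mathcal G)$-seminorms $N_1\le N_2\le\dots$ such that
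$$\sum_k2^{-k}E[N_k(X_1-X_2)\wedge1]$$
is a complete metric on $L[\mathcal G]$ and convergence in this metric implies convergence in probability. It has property **(NM)** (complete normed module) if one can take all the $N_k$ equal.

We call $\mathcal G$ *split* if $\mathcal G=\sigma(U)$, where $U$ is uniform on $[0,1]$ and some other uniform variable is independent of $U$.

**Remark 3.** For a complete $L^0(\mathcal G)$-norm $N$ that is monotone in $|X|$, the requirement on convergence in probability is automatic. Indeed, the positive cone is then closed. A null sequence has a subsequence for which $\sum|X_n|$ converges in the module. The sum dominates the partial sums, so $X_n\to0$ a.s.

**Definition 4.** A *Musielak–Orlicz function* is a jointly measurable $\Phi:\Omega\times[0,\infty)\to[0,\infty]$ such that, for a.e. $\omega$, the function $\Phi(\omega,\cdot)$ is convex, left continuous, zero at $0$, and neither identically $0$ nor identically $\infty$ on $(0,\infty)$. If it does not depend on $\omega$, it is a *Young function*.

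We write $\Phi(X)$ for $\Phi(\cdot,X(\cdot))$ and set $\Phi^*(\omega,z)=\sup_{x\ge0}\{xz-\Phi(\omega,x)\}$. The space $L^\Phi$ in (1) is a Banach function lattice under the Fatou norm $\|X\|_\Phi=\inf\{t>0\mid E[\Phi(|X|/t)]\le1\}$; see [Mu83]. The *Morse subspace* $M^\Phi$ is defined as in (1), with "for all $\lambda>0$".

### 2.1 The main theorems and their consequences

**Theorem 5.** *The following are equivalent.*

1. *For every $\sigma$-algebra $\mathcal G\subseteq\mathcal F$, the module $L[\mathcal G]$ is the natural domain of an admissible map $\pi:L^0_+\to\bar L^0(\mathcal G)$.*
2. *$L=L^\Phi$ for some Musielak–Orlicz function $\Phi$.*

No relation is required between the maps attached to different $\sigma$-algebras.

For random variables $X_1,\dots,X_n$, let $X_{(1)}\le\dots\le X_{(n)}$ be their pointwise order statistics. Define
$$\kappa(L):=\sup\Big\{\frac1n\sum_{i=1}^nE[X_{(i)}Z_{(i)}]\ \Big|\ n\ge1,\ X_1,\dots,X_n\in\mathbb B,\ Z_1,\dots,Z_n\in\mathbb B'\Big\}.$$

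**Theorem 6.** *Suppose that $L$ satisfies (NOR). The following are equivalent.*

1. *$L[\mathcal G]$ has (NM) for every $\mathcal G\subseteq\mathcal F$.*
2. *$L[\mathcal G]$ has (FM) for every split $\mathcal G$.*
3. *$\kappa(L)<\infty$.*
4. *For some Musielak–Orlicz function $\Phi$, the lattice $L$ is a closed ideal of $L^\Phi$; that is, $L\subseteq L^\Phi$ and $\|\cdot\|$ is equivalent to $\|\cdot\|_\Phi$ on $L$.*

*If only (SEP) is assumed, condition 2 still implies that $L\subseteq L^\Phi\subseteq L''$ and $L'=L^{\Phi^*}$ for some Musielak–Orlicz function $\Phi$.*

**Corollary 7.** *In condition 4 one has $M^\Phi\subseteq L\subseteq L^\Phi$. If the norm of $L$ is Fatou, then $L=L^\Phi$. If it is order continuous, then $L=M^\Phi$.*

We call $L$ *law invariant* if membership in $L$ and the norm depend only on the distribution.

**Corollary 8.** *Let $L$ be law invariant and satisfy (NOR). Then $\Phi$ in Theorem 6 can be chosen to be a Young function. If moreover $\Omega=[0,1]^2$ with Lebesgue measure, the conditions of Theorem 6 hold as soon as $L[\mathcal G_1]$ has (FM) for the single $\sigma$-algebra $\mathcal G_1$ generated by the first coordinate.*

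**Example 9.** On $[0,1]^2$ let $L=L^{p,q}$, with $1<p<\infty$, $1\le q\le\infty$, $q\ne p$, and its usual Fatou norm. This is not an Orlicz space. Indeed, $\|\mathbf 1_A\|_\Phi\asymp\mathbb P(A)^{1/p}$ forces $\Phi(x)\asymp x^p$ at infinity, and hence $L^\Phi=L^p$. By Corollaries 7 and 8, $L[\mathcal G_1]$ fails (FM). By Lemma 14(c) below, it is not the natural domain of any admissible map. The duality theorem of [FM11b] nevertheless applies to $L$.

The case $q=1$ arises in risk measurement: $L^{p,1}$ is the natural domain of the proportional hazard premium $\int_0^\infty\mathbb P(X>x)^{1/p}dx$ (see [Pi13]). The conditional premium $\int_0^\infty\mathbb P(X>x|\mathcal G_1)^{1/p}dx$ is admissible, and it is finite on $L[\mathcal G_1]$ by Jensen's inequality. Its natural domain is therefore strictly larger than $L[\mathcal G_1]$.

**Example 10.** Without law invariance, $\mathcal G_1$ alone does not suffice. Let $L=L^p_s(L^q_t)$ on $[0,1]^2$, with $1<p,q<\infty$ and $p\ne q$. Then $L[\mathcal G_1]$ has (NM), with $N(X)(s)=\|X(s,\cdot)\|_q$.

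Divide $[0,1]$ into equal intervals $\Delta_1,\dots,\Delta_n$, and take
$$X_i=n^{1/p}\mathbf 1_{\{s\in\Delta_i\}},\qquad Z_i=n^{1-1/q}\mathbf 1_{\{t\in\Delta_i\}}.$$
This gives $\kappa(L)\ge n^{1/p-1/q}$. Exchanging the roles of $(s,p)$ and $(t,q)$ gives $\kappa(L)\ge n^{1/q-1/p}$. Hence $\kappa(L)=\infty$, and (FM) fails for some other split $\sigma$-algebra.

## 3 Preliminary results

### 3.1 Properties of $L[\mathcal G]$

For $X\in L[\mathcal G]$ set
$$d(X):=\inf\{\mathbb P(A^c)+\|X\mathbf 1_A\|\ \mid\ A\in\mathcal G,\ X\mathbf 1_A\in L\}.$$

**Lemma 11.**

*(a) A variable $X\in L^0$ belongs to $L[\mathcal G]$ if and only if there are $A_n\in\mathcal G$ with $\mathbb P(A_n)\to1$ and $X\mathbf 1_{A_n}\in L$. In particular, $L[\mathcal G]$ is an ideal of $L^0$ and an $L^0(\mathcal G)$-module.*

*(b) The formula $d(X_1-X_2)$ defines a complete metric and a vector topology on $L[\mathcal G]$. Convergence for $d$ implies convergence in probability.*

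*(c) If $L[\mathcal G]$ has (FM), its seminorms induce the topology of $d$.*

**Proof.** (a) If $X=Y\tilde X$ with $\tilde X\in L$, take $A_n=\{|Y|\le n\}$. Conversely, disjointifying the $A_n$ gives a partition $(D_n)\subseteq\mathcal G$ with $X\mathbf 1_{D_n}\in L$. Choose $c_n>0$ with $\sum c_n\|X\mathbf 1_{D_n}\|<\infty$. Then
$$X=\Big(\sum c_n^{-1}\mathbf 1_{D_n}\Big)\Big(\sum c_nX\mathbf 1_{D_n}\Big)\in L[\mathcal G].$$

(b) Intersecting sets shows that $d$ is subadditive. Also $d(tX)\le d(X)$ for $|t|\le1$, and $d(tX)\to0$ as $t\to0$ by (a).

Suppose that $\sum d(X_n)<\infty$. Choose $A_n\in\mathcal G$ with $\sum(\mathbb P(A_n^c)+\|X_n\mathbf 1_{A_n}\|)<\infty$, and let $D_k=\bigcap_{n\ge k}A_n$. Then $\mathbb P(D_k)\to1$ and $\sum_{n\ge k}\|X_n\mathbf 1_{D_k}\|\to0$. Hence $\sum X_n$ converges absolutely a.s., its sum lies in $L[\mathcal G]$ by (a), and its tails tend to $0$ for $d$. This proves completeness.

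In particular $X_n\to0$ a.s. It follows that $d(X)=0$ only for $X=0$ and, by passing to subsequences, that convergence for $d$ implies convergence in probability.

(c) Both vector topologies are complete, metrizable and finer than convergence in probability. They coincide by the closed graph theorem. ∎

The next lemma turns (FM) into estimates involving only $L$ and $L'$.

**Lemma 12.** *Suppose that $L[\mathcal G]$ has (FM), and let $0<\varepsilon<1$. There are a constant $K>0$ and sets $G_X,G^Z\in\mathcal G$, indexed by $X\in\mathbb B$ and $Z\in\mathbb B'$, each of probability at least $1-\varepsilon$, with the following properties.*

*(a) If $X_1,\dots,X_n\in\mathbb B$ and $A_1,\dots,A_n\in\mathcal G$ are disjoint with $A_i\subseteq G_{X_i}$, then there is $D\in\mathcal G$ with $\mathbb P(D^c)\le\varepsilon$ and*
$$K^{-1}\mathbf 1_D\sum_iX_i\mathbf 1_{A_i}\in\mathbb B.$$

*(b) $E[XZ|\mathcal G]\le K$ on $G_X\cap G^Z$.*

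**Proof.** By Lemma 11(c), a multiple $N$ of one of the $N_k$ satisfies
$$N(X)\le1\ \Longrightarrow\ d(X)<\varepsilon.\tag{2}$$
By the same lemma, there is $K$ such that $d(X)\le1/K$ implies $\mathbb P(N(X)>1)\le\varepsilon$. For $X\in\mathbb B$ we have $d(X/K)\le1/K$. Therefore $G_X:=\{N(X)\le K\}$ has probability at least $1-\varepsilon$.

In (a) we have $N(\sum X_i\mathbf 1_{A_i})\le K$, so the conclusion follows from (2).

For (b), fix $Z\in\mathbb B'$. The family $\{E[Z|X|\,|\mathcal G]\mid N(X)\le1\}$ is upward directed, because the constraint is stable under pasting along sets of $\mathcal G$. Its essential supremum $N^*(Z)$ is thus the limit of an increasing sequence of its members. If $N(X)\le1$, then (2) provides $D\in\mathcal G$ with $\mathbb P(D^c)+\|X\mathbf 1_D\|<\varepsilon$. By Markov's inequality,
$$\mathbb P\big(E[Z|X|\,|\mathcal G]>1\big)\le\mathbb P(D^c)+E[Z|X|\mathbf 1_D]<\varepsilon.$$
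Hence $G^Z:=\{N^*(Z)\le1\}$ has probability at least $1-\varepsilon$. Finally, for $X\in\mathbb B$ we have $N(X\mathbf 1_{G_X}/K)\le1$, which gives (b). ∎

### 3.2 Gauges of an admissible map

Let $\pi$ be admissible and let $Y\in L^0(\mathcal G)$ satisfy $Y\ge\pi(0)$. For $X\in L^0$ define, pointwise,
$$N_Y(X):=\inf\{t\in\mathbb Q,\ t>0\mid\pi(|X|/t)\le Y\},\qquad\inf\emptyset=\infty.$$

**Lemma 13.** *For every strictly positive $S\in L^0(\mathcal G)$,*
$$\{N_Y(X)\le S\}=\{\pi(|X|/S)\le Y\}.\tag{3}$$
*The map $N_Y$ is subadditive, increasing in $|X|$ and continuous from below on $L^0_+$. It satisfies $N_Y(SX)=|S|N_Y(X)$ for all $S\in L^0(\mathcal G)$. In particular, its restriction to $L^0_+$ is admissible.*

**Proof.** By (REG), if two variables agree on a set of $\mathcal G$, so do their images under $\pi$, and hence under $N_Y$. With (MON), this gives $\pi(|X|/t)\le\pi(|X|/S)$ on $\{t\ge S\}$, which proves the inclusion $\supseteq$ in (3).

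Conversely, let $S_n=2^{-n}(\lfloor2^nS\rfloor+1)$. These variables are rational valued, exceed $S$ and decrease to $S$. On $\{N_Y(X)\le S\}$ we have $\pi(|X|/S_n)\le Y$, by (MON) and (REG). Now (CFB) gives $\pi(|X|/S)\le Y$ on this set.

Monotonicity and continuity from below follow from (3), (MON) and (CFB). Homogeneity follows from (3) when $S>0$. It extends to all $S$ because $N_Y(0)=0$ and $N_Y$ is local. For rationals $s_1,s_2>0$, (QCO) gives
$$\pi\Big(\frac{|X_1|+|X_2|}{s_1+s_2}\Big)\le\pi\Big(\frac{|X_1|}{s_1}\Big)\vee\pi\Big(\frac{|X_2|}{s_2}\Big).$$
Together with (3), this proves subadditivity. ∎

**Lemma 14.** *Suppose that $L[\mathcal G]$ is the natural domain of an admissible map $\pi$.*

*(a) For some $Y$, $L[\mathcal G]=\{X\mid N_Y(X)<\infty\}$.*

*(b) If $\mathcal G$ is trivial, then $L''=L$ and (SEP) holds.*

*(c) If (SEP) holds, then $L[\mathcal G]$ has (NM).*

**Proof.** (a) Note that $\pi(0)<\infty$. For $k\ge1$ and $X\in L_+$ let $Y_k=k\vee\pi(0)$ and $F_k(X)=\{N_{Y_k}(X)=\infty\}$. For each $k$, the essential union of the sets $F_k(X)$ is attained along a countable family of $X$'s. For any countable family in $L_+$, some element of $L_+$ dominates a positive multiple of each member. Hence there is $X_*\in L_+$ with
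$$F_k(X)\subseteq F_k(X_*)\qquad\text{for all }k\ge1,\ X\in L_+.$$

Let $k_*$ be the smallest positive integer not below $\pi(X_*)$. It is finite and $\mathcal G$-measurable. Put $Y=Y_{k_*}$. On $\{k_*=k\}$ we have $N_Y=N_{Y_k}$ and $N_{Y_k}(X_*)\le1$. Therefore $N_Y$ is finite on $L$ and, by homogeneity, on $L[\mathcal G]$.

Conversely, if $N_Y(X)<\infty$, then (3) shows that $X/(1+N_Y(X))$ lies in the natural domain of $\pi$. Thus $X\in L[\mathcal G]$.

(b) Now $N=N_Y$ takes values in $[0,\infty]$ and $L=\{N<\infty\}$. Observe first that $L$ cannot contain all variables supported by a non-null set $B$. Otherwise we could split $B$ into non-null sets $B_1,B_2,\dots$, and $\sum n\mathbf 1_{B_n}/\|\mathbf 1_{B_n}\|$ would have infinite norm.

Suppose that $0\le X_n\uparrow$ with $\sup N(X_n)<\infty$, and let $B=\{X_n\uparrow\infty\}$. Every $W\in L^0_+$ supported by $B$ is the increasing limit of $W\wedge X_n$, so $N(W)<\infty$. Hence $B$ is null. Taking $X_n=n|X|$ shows also that $N(X)=0$ implies $X=0$. So $N$ is a Fatou norm on $L$, and the Lorentz–Luxemburg theorem applies.

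(c) Choose a strictly positive $Z_0\in L'$ and set
$$N(X)=N_Y(X)+E[Z_0|X|\,|\mathcal G].$$
This map is finite exactly on $L[\mathcal G]$, where it is an $L^0(\mathcal G)$-seminorm. Because of the second term, $N(X_n)\to0$ in probability implies $X_n\to0$ in probability.

If $\sum E[N(X_n)\wedge1]<\infty$, then $\sum N(X_n)<\infty$ a.s., and hence $\sum|X_n|<\infty$ a.s. By continuity from below,
$$N\Big(\sum_{n\ge k}X_n\Big)\le\sum_{n\ge k}N(X_n)\to0.$$
This proves completeness. ∎

**Lemma 15.** *For every Musielak–Orlicz function $\Phi$ and every $\mathcal G$, the module $L^\Phi[\mathcal G]$ is the natural domain of an admissible map and has (NM).*

**Proof.** The map $X\mapsto E[\Phi(X)|\mathcal G]$ is admissible and vanishes at $0$. Let $N$ be its gauge at the level $Y=1$. It is admissible by Lemma 13.

If $E[\Phi(|X|/t)]<\infty$, then for $s\ge1$ convexity gives
$$E[\Phi(|X|/(st))|\mathcal G]\le s^{-1}E[\Phi(|X|/t)|\mathcal G].$$
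So $N$ is finite on $L^\Phi$, and therefore on $L^\Phi[\mathcal G]$.

Conversely, let $N(X)<\infty$ and $A_n=\{N(X)\le n\}$. By (3), $E[\Phi(|X|\mathbf 1_{A_n}/n)]\le1$. Hence $X\in L^\Phi[\mathcal G]$ by Lemma 11(a). Property (NM) now follows from Lemma 14(c). ∎

## 4 Proofs of the main results

The argument has three steps.

I. Property (FM) for all split $\sigma$-algebras forces $\kappa(L)<\infty$.

II. Under (SEP), the finiteness of $\kappa(L)$ produces a function $\Phi$ that controls $L$, while $\Phi^*$ controls $L'$.

III. The theorems follow by combining these facts with Section 3.

### 4.1 From conditioning to order statistics

The idea is to select $X_I$ by a $\mathcal G$-measurable index and $Z_J$ by an index measurable for a second $\sigma$-algebra $\mathcal H$. Each index will look like independent noise, while their joint law pairs the order statistics. Lemma 12 bounds $E[X_IZ_J]$ only outside small exceptional sets. We choose the laws of the indices so that these sets cannot carry most of the expectation.

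**Proposition 16.** *If $L[\mathcal G]$ has (FM) for every split $\mathcal G$, then $\kappa(L)<\infty$.*

**Proof.** Suppose that $\kappa(L)=\infty$.

*Step 1: localization on disjoint sets.* Every variable $h=\frac1n\sum X_{(i)}Z_{(i)}$ in the definition of $\kappa(L)$ is integrable, being at most $(\sum X_i)(\sum Z_i)$. The set function $C\mapsto\sup_hE[h\mathbf 1_C]$ is subadditive and is infinite at $\Omega$. Since $\mathbb P$ is nonatomic, it is infinite on sets of arbitrarily small probability.

We can thus choose $C_r$ and $h_r$ inductively, for $r\ge1$, so that
$$E[h_r\mathbf 1_{C_r}]>r+1,\qquad E[h_r\mathbf 1_{C_s}]<2^{-s}\quad(s>r).$$
The sets $B_r=C_r\setminus\bigcup_{s>r}C_s$ are disjoint, and $E[h_r\mathbf 1_{B_r}]>r$.

Multiply the variables defining $h_r$ by $\mathbf 1_{B_r}$ and approximate them from below. For each $r$ we obtain simple variables $X_1,\dots,X_n\in\mathbb B$ and $Z_1,\dots,Z_n\in\mathbb B'$, vanishing off $B_r$, with
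$$S:=\frac1n\sum_iE[X_{(i)}Z_{(i)}]>r.\tag{4}$$
These objects depend on $r$, which we omit from the notation. Since $S>1$, we have $n\ge2$.

*Step 2: the two $\sigma$-algebras.* Partition $B_r$ into finitely many non-null cells $C$ on which all the $X_i$ and $Z_i$ are constant. On each cell choose a permutation $\tau_C$ with
$$\sum_iX_iZ_{\tau_C(i)}=\sum_iX_{(i)}Z_{(i)}.$$
By (4), the following are probability vectors on $\{1,\dots,n\}$:
$$a_i=\frac1{nS}\sum_C\mathbb P(C)X_i(C)Z_{\tau_C(i)}(C),\qquad b_j=\frac1{nS}\sum_C\mathbb P(C)X_{\tau_C^{-1}(j)}(C)Z_j(C).$$
Put $\alpha_i=\frac12(\frac1n+a_i)$ and $\beta_j=\frac12(\frac1n+b_j)$.

Each cell is nonatomic. Under $\mathbb P(\cdot|C)$ we can therefore construct i.i.d. triples $(T_m,I_m,J_m)_{m\ge1}$, together with an independent uniform variable $\Theta$, where:

- $T_m$ is a fair coin with values $0$ and $1$;
- given $T_m=1$, the index $I_m$ is uniform and $J_m=\tau_C(I_m)$;
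- given $T_m=0$, the indices $I_m$ and $J_m$ are independent, with laws $a$ and $b$.

On every cell, $(I_m)$ is i.i.d. with law $\alpha$ and $(J_m)$ is i.i.d. with law $\beta$.

All entries of $\alpha$ and $\beta$ lie in $(0,1)$. Let $U$ be the point of $[0,1]$ whose digits are $(I_m)$, in the expansion that repeatedly subdivides intervals in the proportions $\alpha_1,\dots,\alpha_n$. Define $V$ from $(J_m)$ and $\beta$ in the same way. Then $U$ and $V$ are each uniform under $\mathbb P(\cdot|B_r)$, and
$$I_m=\iota_m(U),\qquad J_m=\eta_m(V)\qquad\text{on }B_r.$$
Here the digit maps $\iota_m$ are i.i.d. with law $\alpha$ under Lebesgue measure, and the maps $\eta_m$ are i.i.d. with law $\beta$.

Do this for every $r$. On the rest of $\Omega$, if it is not null, let $U=V$ and $\Theta$ be independent uniform variables. Then $U$, $V$ and $\Theta$ are uniform on $\Omega$, and $\Theta$ is independent of $U$ and of $V$. Thus
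$$\mathcal G=\sigma(U),\qquad\mathcal H=\sigma(V)$$
are split, and they do not depend on $r$.

Apply Lemma 12 to both, with $\varepsilon=1/24$ and the larger of the two constants $K$. Denote the sets associated with $\mathcal H$ by $H_X$ and $H^Z$.

*Step 3: an upper bound.* Fix $r$. The events $\{\iota_m(U)=i\}$, $m\ge1$, are independent with probability $\alpha_i$. Their centered indicators are orthogonal and bounded in $L^2$, so
$$\mathbb P(\{\iota_m(U)=i\}\cap F)\to\alpha_i\mathbb P(F)\qquad\text{for every }F\in\mathcal F.$$
The same holds for $\eta_m(V)$ with $\beta$. We can therefore fix $m$ so large that, writing $I=\iota_m(U)$ and $J=\eta_m(V)$ on all of $\Omega$, the sets
$$A=\bigcup_i\big(\{I=i\}\cap G_{X_i}\big)\in\mathcal G,\qquad A'=\bigcup_j\big(\{J=j\}\cap H^{Z_j}\big)\in\mathcal H$$
both have probability at least $1-2\varepsilon$.

By Lemma 12(a), there is $D\in\mathcal G$ with $D\subseteq A$ and $\mathbb P(D^c)\le3\varepsilon$ such that
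$$W:=K^{-1}X_I\mathbf 1_D\in\mathbb B.$$
Let $D'=A'\cap H_W\in\mathcal H$, so that $\mathbb P(D'^c)\le3\varepsilon$. Since $J$ is $\mathcal H$-measurable, Lemma 12(b) gives $E[WZ_J|\mathcal H]\le K$ on $D'$. Hence
$$E[X_IZ_J\mathbf 1_{D\cap D'}]\le K^2.\tag{5}$$

*Step 4: a lower bound.* Define a measure $Q$ by
$$\frac{dQ}{d\mathbb P}=\frac2S\,X_IZ_J\,\mathbf 1_{B_r\cap\{T_m=1\}}.$$
On each cell, this density depends only on the $m$-th triple. The remaining indices $(I_l)_{l\ne m}$ are independent of that triple, and their law does not depend on the cell. Thus, for every measurable set $\Gamma$ of sequences,
$$Q\big(I_m=i,\ (I_l)_{l\ne m}\in\Gamma\big)=\frac2S\sum_C\frac{\mathbb P(C)}{2n}X_i(C)Z_{\tau_C(i)}(C)\,\alpha^{\otimes}(\Gamma)=a_i\,\alpha^{\otimes}(\Gamma),$$
where $\alpha^\otimes$ is the product measure.

In particular, $Q$ is a probability. Since $a_i\le2\alpha_i$, the law of $U$ under $Q$ is at most twice Lebesgue measure. That is, $Q\le2\mathbb P$ on $\mathcal G$. The same computation with $b_j\le2\beta_j$ gives $Q\le2\mathbb P$ on $\mathcal H$. Consequently $Q(D\cap D')\ge1-12\varepsilon=\frac12$, and
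$$E[X_IZ_J\mathbf 1_{D\cap D'}]\ge\frac S2\,Q(D\cap D')\ge\frac S4.$$
With (4) and (5), this gives $r<4K^2$ for every $r$, a contradiction. ∎

### 4.2 From order statistics to a Musielak–Orlicz function

**Proposition 17.** *Suppose that (SEP) holds and $\kappa:=\kappa(L)<\infty$. Then there is a Musielak–Orlicz function $\Phi$ such that*
$$E[\Phi(X)]+E[\Phi^*(Z)]\le\kappa\qquad\text{for all }X\in\mathbb B,\ Z\in\mathbb B'.\tag{6}$$
*Any such $\Phi$ satisfies $L\subseteq L^\Phi\subseteq L''$ and $L'=L^{\Phi^*}$. Under (NOR), $\|\cdot\|$ and $\|\cdot\|_\Phi$ are equivalent on $L$.*

**Proof.** Let $\Lambda_k=2^{-k}\mathbb Z\cap[0,k]$ and $\Lambda=\bigcup_k\Lambda_k$. For a family of random variables $(f_x)$ and a simple variable $X$, write $f(X)=\sum_xf_x\mathbf 1_{\{X=x\}}$.

Lemma 18 in the Appendix provides bounded nonnegative variables $f^k_x,g^k_z$, for $x,z\in\Lambda_k$, such that
$$f^k_x+g^k_z\ge xz,\qquad E[f^k(X)+g^k(Z)]\le\kappa$$
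for all $\Lambda_k$-valued $X\in\mathbb B$ and $Z\in\mathbb B'$. Set these variables equal to $0$ for indices in $\Lambda\setminus\Lambda_k$.

Every sequence of nonnegative random variables has forward convex combinations converging a.s. in $[0,\infty]$ [DS94, Lemma A1.1]. Apply this on the product of $\Omega$ with two disjoint copies of the countable set $\Lambda$. We obtain $[0,\infty]$-valued limits $f_x,g_z$, for $x,z\in\Lambda$, with $f_x+g_z\ge xz$. By Fatou's lemma,
$$E[f(X)+g(Z)]\le\kappa$$
for all simple $\Lambda$-valued $X\in\mathbb B$ and $Z\in\mathbb B'$.

Define
$$\Phi(\omega,x):=\sup_{z\in\Lambda}\big(xz-g_z(\omega)\big)^+.$$
This function is jointly measurable. In $x$ it is convex, nondecreasing, left continuous and zero at $0$. Moreover $\Phi(x)\le f_x$ and $\Phi^*(z)\le g_z$ for $x,z\in\Lambda$. So (6) holds for simple $\Lambda$-valued variables, and then in general by monotone convergence.

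Choose $X$ and $Z$ strictly positive in (6). It follows that, for a.e. $\omega$, both $\Phi(\omega,\cdot)$ and $\Phi^*(\omega,\cdot)$ are finite at some positive point. Hence $\Phi$ is a Musielak–Orlicz function.

Inequality (6) gives $L\subseteq L^\Phi$ and $L'\subseteq L^{\Phi^*}$. Young's inequality $xz\le\Phi(x)+\Phi^*(z)$ then gives $L^{\Phi^*}\subseteq L'$ and $L^\Phi\subseteq L''$.

By convexity, (6) also gives $\|X\|_\Phi\le(1\vee\kappa)\|X\|$. Conversely, if $\|X\|_\Phi\le1$, then $E|XZ|\le1+\kappa$ for every $Z\in\mathbb B'$. Under (NOR) we conclude that $\|X\|\le C(1+\kappa)\|X\|_\Phi$ on $L$. ∎

### 4.3 Proofs of the theorems and corollaries

**Proof of Theorem 5.** Lemma 15 gives $2\Rightarrow1$. Assume 1. Lemma 14(b), applied to the trivial $\sigma$-algebra, gives (SEP) and $L''=L$. By Lemma 14(c), every $L[\mathcal G]$ has (NM). Propositions 16 and 17 now yield $L\subseteq L^\Phi\subseteq L''=L$. ∎

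**Proof of Theorem 6.** The implication $1\Rightarrow2$ is immediate. Propositions 16 and 17 give $2\Rightarrow3\Rightarrow4$, as well as the last assertion.

Assume 4. We may take $\|\cdot\|=\|\cdot\|_\Phi$ on $L$. Let $d_L$ and $d_\Phi$ be the functionals of Lemma 11 for $L$ and $L^\Phi$. They agree on $L[\mathcal G]$. Indeed, $d_\Phi\le d_L$. For the reverse inequality, take $A_n\in\mathcal G$ with $\mathbb P(A_n)\to1$ and $X\mathbf 1_{A_n}\in L$, and replace any set $A$ used for $d_\Phi(X)$ by $A\cap A_n$.

By Lemmas 15 and 11(c), some $L^0(\mathcal G)$-norm induces the topology of $d_\Phi$. Its restriction to $L[\mathcal G]$ therefore induces the topology of $d_L$. By Lemma 11(b), this topology is complete and finer than convergence in probability. This is (NM). ∎

**Proof of Corollary 7.** Let $X\ge0$, so that $L\ni X\wedge ne\uparrow X$. If $X\in M^\Phi$, dominated convergence gives $\|X-X\wedge ne\|_\Phi\to0$, and hence $X\in L$. If $X\in L^\Phi$, the sequence $X\wedge ne$ is bounded in $L$, so $X\in L$ when the norm is Fatou.

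Now let the norm be order continuous, $X\in L$ and $\lambda>0$. Since $\mathbb P$ is nonatomic, there is a finite partition of $\Omega$ into sets $B$ with $\|\lambda X\mathbf 1_B\|_\Phi<1$. Summing over the partition gives $E[\Phi(\lambda|X|)]<\infty$. Thus $L\subseteq M^\Phi$. ∎

**Proof of Corollary 8.** Let $\Phi$ satisfy (6), and put
$$\Psi(x)=E[\Phi(\cdot,x)],\qquad\Xi(z)=E[\Phi^*(\cdot,z)].$$
The function $\Psi$ is convex, left continuous and zero at $0$. Young's inequality gives $\Psi^*\le\Xi$.

Let $X\in\mathbb B$ take finitely many values $x_i$, with probabilities $p_i$, and let $M>0$. Lyapunov's convexity theorem gives a partition $(C_i)$ with
$$\mathbb P(C_i)=p_i,\qquad E[(\Phi(\cdot,x_i)\wedge M)\mathbf 1_{C_i}]=p_iE[\Phi(\cdot,x_i)\wedge M].$$
By law invariance, $\sum x_i\mathbf 1_{C_i}\in\mathbb B$. The same construction applies to a simple $Z\in\mathbb B'$, since $L'$ is law invariant as well.

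Insert these rearrangements in (6) and let $M\to\infty$. We obtain $E[\Psi(X)]+E[\Xi(Z)]\le\kappa$. By monotone convergence, (6) therefore holds with $\Psi$ in place of $\Phi$. As in Proposition 17, $\Psi$ is nondegenerate and satisfies condition 4 of Theorem 6.

For the last assertion, let $\mathcal G=\sigma(U)$ be split on $[0,1]^2$. The conditional measures given $U$ are nonatomic, because a uniform variable is independent of $U$. By Rokhlin's theorem [Ro52], a measure preserving automorphism carries $\mathcal G_1$ onto $\mathcal G$, modulo null sets. It acts isometrically on $L$, and so transfers (FM) from $L[\mathcal G_1]$ to $L[\mathcal G]$. Hence condition 2 of Theorem 6 holds. ∎

## 5 Appendix

**Lemma 18.** *Suppose that $\kappa=\kappa(L)<\infty$, and let $k\ge1$. There are random variables $0\le f_x,g_z\le k^2$, for $x,z\in\Lambda_k$, such that $f_x+g_z\ge xz$ and*
$$E[f(X)+g(Z)]\le\kappa$$
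*for all $\Lambda_k$-valued $X\in\mathbb B$ and $Z\in\mathbb B'$.*

**Proof.** Let $\mathcal K$ be the set of families $(f_x,g_z)_{x,z\in\Lambda_k}$ with $0\le f_x,g_z\le k^2$ and $f_x+g_z\ge xz$. It is a nonempty, convex, weak\* compact subset of a finite power of $L^\infty$. Each functional
$$\ell_{X,Z}(f,g)=E[f(X)+g(Z)]$$
is affine and weak\* continuous on $\mathcal K$, with values in $[0,2k^2]$.

Suppose that the conclusion fails. By compactness, finitely many of the constraints $\ell_{X,Z}\le\kappa$, say $\nu$ of them, have no common solution in $\mathcal K$. The image of $\mathcal K$ under these functionals is compact, convex and disjoint from $(-\infty,\kappa]^\nu$. Strict separation gives a convex combination of them whose minimum on $\mathcal K$ exceeds $\kappa$.

Since the functionals are bounded, we may take the weights rational. Allowing repetitions, we obtain $\Lambda_k$-valued $X_i\in\mathbb B$ and $Z_i\in\mathbb B'$ with
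$$\min_{(f,g)\in\mathcal K}\ \frac1n\sum_{i=1}^nE[f(X_i)+g(Z_i)]>\kappa.\tag{7}$$

For $x,z\in[0,k]$ define, pointwise in $\omega$ and with $\max\emptyset=0$,
$$p(x)=\max\{Z_{(i)}\mid X_{(i)}\le x\},\qquad f_x=\int_0^xp(y)\,dy,\qquad g_z=\max_{0\le x\le k}(xz-f_x).$$
The variables $f_x$ and $g_z$ are simple, and their restriction to indices in $\Lambda_k$ belongs to $\mathcal K$.

We have $p\le Z_{(i)}$ on $[0,X_{(i)})$ and $p\ge Z_{(i)}$ on $[X_{(i)},k]$. Hence $x\mapsto xZ_{(i)}-f_x$ is maximal at $x=X_{(i)}$, that is,
$$f(X_{(i)})+g(Z_{(i)})=X_{(i)}Z_{(i)}.$$
The sums $\sum_if(X_i)$ and $\sum_ig(Z_i)$ are unchanged by pointwise reordering. Therefore
$$\frac1n\sum_iE[f(X_i)+g(Z_i)]=\frac1n\sum_iE[X_{(i)}Z_{(i)}]\le\kappa,$$
which contradicts (7). ∎
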